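# Mixed-integer recourse with a random technology matrix: a large deviation criterion for convexity under aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the expected value function of a two-stage mixed-integer recourse model whose right-hand side and technology matrix are sums of $N$ independent, identically distributed contributions. The recourse is rational and complete, and its continuous relaxation has a nonlinear value function. The entries of a contribution have a joint density of bounded variation with tails lighter than exponential.

For large $N$, exact convexity is governed by two explicit functions of the first-stage decision. The first, $J$, is the large deviation rate for reaching a breakpoint of the relaxation. The second, $R$, is the decay rate of the characteristic function at the frequencies created by integrality. If $J$ is bounded and $J<R$ on a closed convex set, possibly unbounded, then the expected value function is strictly convex on that set for all large $N$. If $J>R$ at an interior point where a phase condition holds, then it is non-convex for all large $N$.

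For nondegenerate normal data this gives an explicit variance threshold, which is sharp when the rows of the mean technology matrix are rationally independent. The threshold is zero if the integer recourse variables are binary.

## 1 Introduction

The mixed-integer recourse model with random technology matrix is
$$\inf\{cx+Q(x):x\in X\},\qquad Q(x):=\mathbb E\,[v(h-Tx)],$$
where $X\subset\mathbb R^n$ is closed and convex, $(h,T)$ is a random $m\times(n+1)$ matrix, and
$$v(s):=\min\{qy: Wy=Ls+\ell,\ y\in\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}\},\qquad s\in\mathbb R^m. \tag{1}$$
The matrix $L$ and the vector $\ell$ allow deterministic constraints, and hence binary variables. Simple integer recourse, $v(s)=q^+\lceil s\rceil^++q^-\lfloor s\rfloor^-$, is a special case.

We ask when $Q$ is convex. Klein Haneveld, Stougie and van der Vlerk [11] answered this for simple integer recourse with fixed $T$. Within their class of densities, the one-dimensional function is convex exactly when $h$ has an independent summand that is uniform on a unit interval. No normal distribution passes this test. The characterization is applied to robust models in [3].

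For general recourse, research has concentrated on convex approximations [16] and bounds on their error [14, 2, 12]. Such bounds control function values and do not decide convexity. Convexity of integer value functions along translates of a lattice is proved in [7, 13]. For random $T$, continuity and stability are treated in [15]. Simple integer recourse with random $T$ is the subject of the report [10], which we could not consult. We know of no earlier convexity criterion for general mixed-integer recourse with random $T$.

We give such a criterion for aggregated data, such as the total demand and yield of many customers or plants. Let $\Omega=(h,T)$ describe one contribution, let $\Omega_N=(h_N,T_N)$ be the sum of $N$ independent copies, and put
$$Q_N(x):=\mathbb E\,[v(h_N-T_Nx)].$$
Two effects compete. The breakpoints of the continuous relaxation supply positive curvature of order $e^{-NJ(x)}$. Integrality supplies an oscillation of order $e^{-NR(x)}$. Theorem 3.1 shows that the larger effect decides, under Assumptions 2.1 and 2.2. Its convex half requires $J$ to be bounded on $X$, and its non-convex half requires a phase condition. The case of equal rates is left open.

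For example, take simple integer recourse with nondegenerate normal data. Then $J(x)<R(x)$ reads
$$\big|\mathbb E[h-Tx]\big|<2\pi\operatorname{Var}(h-Tx).$$
This fails for large $x$ if $T\ne0$ is fixed, but for random $T$ it can hold on all of $\mathbb R^n$. Thus the scarcity of convex models found in [11] depends on the technology being fixed.

Section 2 splits $v$ into a linear part, a periodic part and a part due to the breakpoints, and defines the two rates. Section 3 contains the criterion and its consequences, and Section 4 discusses its scope. The longer proofs are in the Appendix.

## 2 Preliminaries

We write $A\lesssim B$ if $A\le cB$ for a constant $c$ that depends only on the model and on parameters fixed beforehand. We write $A\asymp B$ if this holds in both directions.

### 2.1 Review

Define $\hat v(s):=\min\{qy:Wy=Ls,\ y\ge0\}$. The following assumptions hold throughout.

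**Assumption 2.1** The matrices $W$ and $L$ are rational, the minimum in (1) exists for every $s$, and $\hat v$ is not linear.

**Assumption 2.2** The matrix $\Omega$ has a density $f_\Omega$ of bounded variation. For every $t>0$, the function $e^{t|\cdot|}$ is integrable with respect to both $f_\Omega$ and the variation measure $|Df_\Omega|$.

Nondegenerate normal distributions and uniform distributions on convex bodies satisfy Assumption 2.2. Integration by parts gives
$$\big|\mathbb E\,e^{\langle\Theta+i\Xi,\Omega\rangle}\big|\lesssim(1+|\Xi|)^{-1} \tag{2}$$
for all real matrices $\Xi$, uniformly for real $\Theta$ in a bounded set.

The function $\hat v$ is finite. Indeed, the closed cone generated by the columns of $W$ contains $Ls+\ell/t$ for all $t>0$, and a direction of unboundedness could be chosen integer. The next lemma combines the mixed-integer proximity theorem with the sensitivity theorem for linear programs [6, Theorem 1, Remark 1 and Theorem 5].

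**Lemma 2.1** There is a positive integer $\Delta$ such that, for every $s$ and every optimal solution $\hat y$ for $\hat v(s)$, some optimal solution $y$ for $v(s)$ satisfies $\|y-\hat y\|_\infty\le\Delta$. In particular, $\varphi:=v-\hat v$ is bounded. □

The function $\hat v$ is the support function of a polytope. By a *cone* we mean a cone of its normal fan. Cones of dimension $m$ are *cells*, and cones of dimension $m-1$ are *walls*. On a cell $C$ we have $\hat v(s)=\lambda_C\cdot s$. By complementary slackness, $C$ consists of the $s$ for which $Ls$ is a nonnegative combination of certain columns of $W$. Hence all cones are rational.

Let $\nu_F$ be a unit normal of the wall $F$. It points into $C$ whenever $F$ is considered as a facet of $C$. Every cone $G$ is the intersection of the cells containing it, and the normals of the walls containing $G$ span $G^\perp$. Let $\delta_G$ be Lebesgue measure on $G$ of dimension $\dim G$. In the sense of distributions,
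$$\nabla^2\hat v=\sum_F\kappa_F\,\nu_F\nu_F^\top\,\delta_F,\qquad\kappa_F>0. \tag{3}$$
For any two cones, Hoffman's bound [9] gives
$$\operatorname{dist}(s,G\cap G')\lesssim\operatorname{dist}(s,G)+\operatorname{dist}(s,G'). \tag{4}$$

### 2.2 The periodic part and the wall part

Choose finitely many nonzero integer vectors $w_j$, called *generators*, such that each cone is generated by those it contains. After scaling, $\hat v(w_j)$ has an integer optimal solution $y^j$. Let $w_G$ be the sum of the generators in $G$. It lies in the relative interior of $G$.

Let $U_G(D)$ be the set of points at distance more than $D$ from every cell that does not contain $G$. Adding a vector of $G$ to a point of $U_G(0)$ does not change the set of maximizing vertices $\lambda_C$. Hence $U_G(D)+G\subset U_G(D)$. Moreover, for every $s$ we have $s+tw_G\in U_G(D)$ for large $t$.

For cells, the following periodicity goes back to Gomory [8]; see [14] for the mixed-integer case. We need it along all cones.

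**Lemma 2.2** For all $s$ and $j$ we have $v(s+w_j)\le v(s)+\hat v(w_j)$. There is a constant $D$ such that $\varphi(s+w_j)=\varphi(s)$ whenever $w_j\in G$ and $s\in U_G(D)$.

PROOF. The inequality follows by adding $y^j$ to an optimal solution.

Take $D=\Delta\max_j|w_j|$. A cell containing $s':=s-\Delta w_j$ must contain $G$, so it also contains $w_j$, $s$ and $s+w_j$. If $\hat y$ is optimal for $\hat v(s')$, then $\hat y+(\Delta+1)y^j$ is therefore optimal for $\hat v(s+w_j)$. By Lemma 2.1, some optimal $y$ for $v(s+w_j)$ satisfies $y\ge y^j$. Then $y-y^j$ is feasible for $s$, so the inequality is an equality. Finally, $\hat v(s+w_j)=\hat v(s)+\hat v(w_j)$. □

**Definition 2.1** For a cell $C$ and a facet $F$ of $C$, put
$$\psi_C(s):=\lim_{t\to\infty}\varphi(s+tw_C),\qquad V_C(s):=v(s)-\lambda_C\cdot s-\psi_C(s),$$
$$V_{C,F}(s):=\lim_{t\to\infty}V_C(s+tw_F),$$
where $t$ runs through the integers.

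Both sequences are eventually constant by Lemma 2.2. The bounded function $\psi_C$ has every generator in $C$ as a period. Write its Fourier series as $\sum_kc_ke^{ik\cdot s}$. The *spectrum* $\Gamma_C:=\{k\ne0:c_k\ne0\}$ lies in a lattice contained in $2\pi\mathbb Q^m$.

**Lemma 2.3**

(i) $V_C\ge0$, and $V_C(s)=0$ if $\nu_F\cdot s>D$ for all facets $F$ of $C$.

(ii) $V_{C,F}$ is nonnegative, equals $V_C$ on $U_F(D)$, and has every generator in $F$ as a period. It vanishes for $\nu_F\cdot s>D$, and $V_{C,F}(s)-\kappa_F(\nu_F\cdot s)^-$ is bounded.

PROOF. By Lemma 2.2, $v(s+tw_C)-\lambda_C\cdot(s+tw_C)$ is nonincreasing in the integer $t$. Its limit is $\psi_C(s)$, and it is constant if $s\in U_C(D)$. This proves (i).

On $U_F(D)$, adding a generator in $F$ leaves each of $\varphi$, $\psi_C$ and $\hat v(s)-\lambda_C\cdot s$ unchanged. The last function equals $\kappa_F(\nu_F\cdot s)^-$ there. Since $\nu_{F'}\cdot w_F>0$ for the other facets $F'$ of $C$, part (ii) follows from (i). □

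### 2.3 Two rates

For a single contribution write
$$\xi(x):=h-Tx,\qquad\mu(x):=\mathbb E\,\xi(x),\qquad\chi(k,x):=\mathbb E\,e^{ik\cdot\xi(x)}.$$
By (2),
$$|\chi(k,x)|\lesssim|k|^{-1}(1+|x|^2)^{-1/2}. \tag{5}$$

**Definition 2.2** For a wall $F$ and a cell $C$ put
$$J_F(x):=-\log\inf_{t\in\mathbb R}\mathbb E\,e^{-t\nu_F\cdot\xi(x)},\qquad R_C(x):=-\log\sup_{k\in\Gamma_C}|\chi(k,x)|,$$
with $R_C=\infty$ if $\Gamma_C$ is empty. The *wall rate* $J(x)$ is the minimum of $J_F(x)$ over the facets of a cell containing $\mu(x)$. The *Fourier rate* $R(x)$ is the minimum of $R_C(x)$ over the cells containing $\mu(x)$.

If several cells contain $\mu(x)$, each of them gives $J(x)=0$.

**Lemma 2.4** The functions $J$ and $R_C$ are continuous with values in $[0,\infty]$. The function $R$ is positive, lower semicontinuous, and tends to $\infty$ as $|x|\to\infty$. Consequently, if $J$ is bounded on $X$ and $J<R$ on $X$, then $\inf_X(R-J)>0$.

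PROOF. As a supremum of continuous functions, $J_F$ is lower semicontinuous. If $J_F(x)<\infty$, then the continuously distributed variable $\nu_F\cdot\xi(x)$ takes both signs. The strictly convex function of $t$ in the definition then attains its infimum, so $J_F$ is continuous at $x$.

The claims on $R_C$ and $R$ follow from (5) and from $|\chi(k,x)|<1$ for $k\ne0$. The last claim follows by compactness. □

## 3 Convexity properties

Suppose that $J(x)>R(x)$. Then $\mu(x)$ is interior to a cell $C$, and $R(x)$ is attained at finitely many $k\in\Gamma_C$, which we call *dominant*. We say that the *phase condition* holds at $x$ if the vectors
$$\operatorname{Im}\big(\nabla_x\chi(k,x)/\chi(k,x)\big),\qquad k\text{ dominant},$$
are pairwise distinct. Corollary 3.1 removes this condition in the main cases.

**Theorem 3.1** Let Assumptions 2.1 and 2.2 hold, and let $X$ be closed and convex.

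(a) Suppose that $J$ is bounded on $X$ and that $J<R$ on $X$. Then, for all sufficiently large $N$, the function $Q_N$ is twice continuously differentiable and has a positive definite Hessian at every point of $X$. In particular, it is strictly convex on $X$.

(b) Suppose that $J(x)>R(x)$ at an interior point $x$ of $X$ where the phase condition holds. Then, for all sufficiently large $N$, the function $Q_N$ is not convex on $X$.

If $X$ is compact, boundedness in (a) follows from $J<R$ by Lemma 2.4.

Part (a) is proved in Appendix A.3. The difficulty is that integrality also distorts $v$ near the walls, and this distortion contributes on the same exponential scale as the curvature of $\hat v$. When the density of $h_N-T_Nx$ changes slowly across the walls, we show that the distortion is of lower order, wall by wall. When it changes quickly, the distortion need not be of lower order, and we use $V_C\ge0$ instead.

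PROOF OF (b). Choose $d$ such that the numbers
$$z_k:=d\cdot\nabla_x\chi(k,x)/\chi(k,x),\qquad k\text{ dominant},$$
have distinct imaginary parts. These are nonzero, because $z_{-k}=\bar z_k$. For fixed $\theta\in\mathbb R$, put $x_\theta=x+\theta d/N$. Then
$$Q_N(x_\theta)=N\lambda_C\cdot\mu(x_\theta)+c_0+\sum_{k\in\Gamma_C}c_k\,\chi(k,x_\theta)^N+\mathbb E\,V_C(h_N-T_Nx_\theta).$$

For each facet $F$ of $C$ there is $t_F>0$ with $\mathbb E\,e^{-t_F\nu_F\cdot\xi(x)}<e^{-R(x)}$. Now $V_C\lesssim1+\operatorname{dist}(\cdot,C)$, so Lemma 2.3(i) and Hoffman's bound give
$$0\le V_C(s)\lesssim\sum_Fe^{-t_F\nu_F\cdot s}.$$
Hence the last term is $o(e^{-NR(x)})$. By (5), so is the sum over the frequencies that are not dominant. For dominant $k$,
$$\chi(k,x_\theta)^N=\chi(k,x)^N\big(e^{z_k\theta}+o(1)\big).$$

Suppose that $Q_N$ is convex on $X$ for infinitely many $N$. Along a subsequence, $e^{NR(x)}\chi(k,x)^N$ converges to some $b_k$ of modulus one for each dominant $k$. Subtracting the affine term and rescaling, we find that
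$$f(\theta):=\sum_{k\text{ dominant}}c_kb_ke^{z_k\theta}$$
is a pointwise limit of convex functions. So $f''\ge0$ on $\mathbb R$.

Let $a=\max\operatorname{Re}z_k$. Then $e^{-a\theta}f''(\theta)=p(\theta)+o(1)$ as $\theta\to\infty$, where $p$ is a real trigonometric sum with mean zero and positive mean square. Such a sum satisfies $\liminf_{\theta\to\infty}p(\theta)<0$, a contradiction. □

**Corollary 3.1** Let $X$ have nonempty interior, and let the rows of $\bar T:=\mathbb E\,T$ be linearly independent over $\mathbb Q$. Suppose that $\Omega$ is normal, or that $h$ and $T$ are independent. If $J>R$ at some point of $X$, then $Q_N$ is non-convex on $X$ for all large $N$.

PROOF. By Lemma 2.4 the set $\{J>R\}$ is open, so it meets the interior of $X$. It suffices to verify the phase condition almost everywhere.

For normal $\Omega$ the vectors in that condition are $-\bar T^\top k$. They are distinct because the spectra lie in $2\pi\mathbb Q^m$.

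Under independence we may replace $\chi$ by $\chi_T(k,x):=\mathbb E\,e^{-ik\cdot Tx}$. For $k\ne k'$, multiply the difference of the two vectors by $|\chi_T(k,x)\chi_T(k',x)|^2$. The result is real analytic in $x$ and equals $-\bar T^\top(k-k')\ne0$ at the origin. So it vanishes only on a null set, and there are countably many pairs. □

**Remark 3.1** The proof of (b) also applies when $T$ is fixed with rank $m$ and $h$ alone satisfies Assumption 2.2. Then $R_C$ is constant, while $J(x)\to\infty$ as $\mu(x)$ moves deep into $C$. Convexity on $\mathbb R^n$ for infinitely many $N$ therefore forces the characteristic function of $h$ to vanish on every spectrum. For simple integer recourse, this says that the integer translates of the density of $h$ sum to one, which is the necessary condition in [11, Lemma 3.2]. In the present terms, the convex models of [11] have $R=\infty$.

### 3.1 Normal distributions

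Let $\Omega$ be nondegenerate normal, and let $\Sigma(x)$ be the covariance matrix of $\xi(x)$. Then
$$J_F(x)=\frac{(\nu_F\cdot\mu(x))^2}{2\,\nu_F^\top\Sigma(x)\nu_F},\qquad R_C(x)=\frac12\min_{k\in\Gamma_C}k^\top\Sigma(x)k.$$
The eigenvalues of $\Sigma(x)$ are of order $1+|x|^2$. So $J$ is bounded on $\mathbb R^n$, and
$$\gamma^*:=\sup_{x\in X}\sqrt{J(x)/R(x)}<\infty.$$

**Corollary 3.2** Multiply the covariance of a nondegenerate normal $\Omega$ by $\gamma>0$, keeping its mean.

(a) If $\gamma>\gamma^*$, then $Q_N$ is strictly convex on $X$ for all large $N$.

(b) If $\gamma<\gamma^*$, $X$ has nonempty interior, and the rows of $\bar T$ are linearly independent over $\mathbb Q$, then $Q_N$ is non-convex on $X$ for all large $N$.

PROOF. The rates become $J/\gamma$ and $\gamma R$. Apply Theorem 3.1(a) and Corollary 3.1. □

**Corollary 3.3** Suppose that the integer variables in (1) are bounded uniformly in $s$; for instance, they are binary. Then for every nondegenerate normal $\Omega$, the function $Q_N$ is strictly convex on $\mathbb R^n$ for all large $N$.

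PROOF. Since $y^j$ can be added to a feasible solution arbitrarily often, its first $n_2$ components vanish. Hence $v(s+tw_j)\le v(s)+t\hat v(w_j)$ for all real $t\ge0$. So $\psi_C$ is both nonincreasing and periodic along each generator in $C$. It is therefore constant, and $R=\infty$. □

**Example 3.1**

(a) Consider simple integer recourse with $m=1$ and $q^+,q^->0$. Both spectra are $2\pi\mathbb Z\setminus\{0\}$. Let $h\sim\mathcal N(\bar h,\sigma_h^2)$ and $T_j\sim\mathcal N(\bar T_j,\sigma_T^2)$ be independent, with $\bar T\ne0$. Then $J(x)<R(x)$ means
$$|\bar h-\bar Tx|<2\pi(\sigma_h^2+\sigma_T^2|x|^2).$$
Hence, for large $N$, the function $Q_N$ is strictly convex on $\mathbb R^n$ if
$$|\bar T|^2<8\pi\sigma_T^2\,(2\pi\sigma_h^2-|\bar h|),$$
and it is non-convex if the opposite strict inequality holds. For $\bar h=|\bar T|=1$ and $\sigma_h=1/2$, the transition is at $\sigma_T\approx0.264$.

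(b) Let $v(s)=\min\{y\in\mathbb Z_+:y\ge s_1,\ y\ge s_2\}$, which is not separable. Let the entries of $\Omega$ be independent normal with variance $\sigma_0^2$. On the cell $s\le0$ the spectrum is empty. If $\mu_1(x)\ge\max\{\mu_2(x),0\}$, then $J(x)<R(x)$ means
$$\min\Big\{\mu_1(x),\ \frac{\mu_1(x)-\mu_2(x)}{\sqrt2}\Big\}<2\pi\sigma_0^2(1+|x|^2).$$
The third cell is symmetric. ◁

## 4 Concluding remarks

Under the conditions of Theorem 3.1(a), the mixed-integer model is itself a convex program for large $N$, so each of its local minima is global. For every recourse structure satisfying Assumption 2.1, Corollary 3.2 provides normal distributions for which this holds on the whole space. The criterion uses only the walls of the relaxation, the spectra $\Gamma_C$, and the distribution of one contribution.

The theorem does not give an explicit lower bound on $N$, and it does not cover equality of the rates. Part (a) also requires all entries of $(h,T)$ to be random. For separable recourse it can be applied to each row after dropping entries that are identically zero. For nonseparable recourse with partly deterministic technology, the question remains open.

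## A Appendix

### A.1 The smoothed integrality gap

Let $B$ be the convolution of the uniform distributions on all segments $[0,w_j]$. This is a box spline [5], and it plays the role of the unit uniform distribution in [11]. Let $B_F$ be the same convolution over the generators in $F$ only, and let $\delta$ be the unit mass at the origin. The next lemma is in the spirit of Euler–Maclaurin formulas for cones [4].

**Lemma A.1** The distribution $\nabla^2(B*\varphi)$ is a finite sum of terms
$$\nu_F\nu_{F'}^\top\;\theta*\partial^\gamma\delta_G.$$
Here $\theta$ is a finite signed measure with compact support, $F$ and $F'$ are walls containing $G$, and $|\gamma|\le2$. Moreover, $|\gamma|\ge1$ if $G$ is itself a wall.

PROOF. Let $a_i$ be an orthonormal basis of $G^\perp$. The divergence theorem gives
$$\nabla\delta_G=\sum_ia_i\,\partial_{a_i}\delta_G+\sum_{G'}a_{G'}\,\delta_{G'}, \tag{6}$$
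where $G'$ runs over the facets of $G$, and $a_{G'}$ is the inner unit normal of $G'$ within $\operatorname{span}G$.

Call a bounded function $f$ *regular* if there is $D'$ such that $\partial_af=0$ on $U_G(D')$ for every cone $G$ and every $a\in\operatorname{span}G$. Averaging $\varphi$ over $[0,w_j]$ and then differentiating along $w_j$ gives $\varphi-\varphi(\cdot-w_j)$. So $B*\varphi$ is regular by Lemma 2.2.

The function $\theta*\delta_G$ is also regular whenever $\theta$ is a bounded, compactly supported density on $G^\perp$, possibly signed. Indeed, $U_{G'}(0)$ meets only cones containing $G'$. By (6), $\partial_a\delta_G$ therefore vanishes there for $a\in\operatorname{span}G'$.

We claim that every regular $f$ equals $\sum_G\theta_G*\delta_G$ almost everywhere, with such densities $\theta_G$. Suppose that $f$ vanishes at distance at least $D_1$ from the cones of dimension at most $j$. This is trivially true for $j=m$. For each $G$ of dimension $j$, form the tube of points $p+y$, where $p\in G$ is at distance more than $D_2$ from the proper faces of $G$, and $y\in G^\perp$ has $|y|<D_1$.

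By (4), for large $D_2$ this convex tube lies in $U_G(D')$ and is at distance more than $D_1$ from the other cones of dimension $j$. On the tube, $f$ is thus a function $\theta_G(y)$ of $y$ alone. Extend $\theta_G$ by zero. Then
$$f-\sum_{\dim G=j}\theta_G*\delta_G$$
is regular and vanishes outside a bounded distance from the cones of dimension at most $j-1$. The smallest cone has no proper faces, so downward induction ends with the zero function. This proves the claim.

Applying (6) twice writes $\nabla^2\delta_G$ as a sum of terms $aa'^\top\partial^\gamma\delta_{G'}$, with $a,a'\in G'^\perp$ and $|\gamma|+\dim G-\dim G'=2$. Such a term vanishes if $G'$ is a cell, and it has $|\gamma|\ge1$ if $G'$ is a wall. Expanding $a$ and $a'$ in the normals of the walls containing $G'$ completes the proof. □

### A.2 Second derivatives and density estimates

Assume the hypotheses of Theorem 3.1(a), and let $J_0:=\sup_XJ$. Fix $x\in X$, a cell $C\ni\mu(x)$, and a direction $d\ne0$. Write $J=J(x)$. **All estimates below are uniform in $x$ and $d$.**

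Put
$$r:=\sqrt{1+|x|^2},\qquad u:=(1,-x)/r,\qquad\sigma:=r\sqrt N.$$
Decompose $(0,-d)=\beta(1,-x)+e$ with $e\perp u$. The first coordinate shows that $|\beta|\le|e|$, and hence that $e\ne0$. Scale $d$ so that $|e|=1$. Define
$$S:=r\,\Omega_Nu,\qquad Y:=\beta S+\Omega_Ne,$$
so that $Q_N(x+\theta d)=\mathbb E\,v(S+\theta Y)$.

By (2) and Fourier inversion, the density of $\Omega_N$ has exponentially decreasing derivatives up to any prescribed order once $N$ is large. In particular, $Q_N$ is then twice continuously differentiable. Let $\Phi(s)\,ds=\mathbb E[YY^\top;S\in ds]$. Differentiating the density of $S+\theta Y$ gives, for any $f$ of at most linear growth,
$$H(f):=\frac{d^2}{d\theta^2}\,\mathbb E f(S+\theta Y)\Big|_{\theta=0}=\int f\,\sum_{i,j}\partial_i\partial_j\Phi_{ij}\,ds.$$
We must prove that $H(v)>0$. Put $g_a:=a^\top\Phi a$.

**The rate function.** We use Cramér's exponential tilting, as in [1]. Let $\Lambda(\zeta):=\log\mathbb E\,e^{\zeta\cdot\Omega u}$. Let $\mathbb E_\zeta$ denote expectation under the law with relative density $e^{\zeta\cdot\Omega u-\Lambda(\zeta)}$.

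The relative entropy $\zeta\cdot\nabla\Lambda(\zeta)-\Lambda(\zeta)$ increases along each ray. It tends to infinity, because the tilted law concentrates on sets of arbitrarily small original probability. By Dini's argument there is $K\ge1$, independent of $u$, such that it exceeds $J_0+2$ when $|\zeta|=K$. For $|\zeta|\le K$, the eigenvalues of $\nabla^2\Lambda$ lie between two positive constants.

Define
$$I(y):=\max_{|\zeta|\le K}\{\zeta\cdot y-\Lambda(\zeta)\}.$$
This function is convex and $K$-Lipschitz. Its gradient is the maximizer $\zeta(y)$, which is Lipschitz in $y$. It vanishes at $y_0:=\mu(x)/r$, and $I(y)\ge|y|-O(1)$. Optimality of $\zeta=\zeta(y)$ gives $I(y)\ge\zeta\cdot\nabla\Lambda(\zeta)-\Lambda(\zeta)$. Therefore $I(y)\le J_0+2$ implies $|\zeta(y)|<K$, and then
$$y=\nabla\Lambda(\zeta(y)),\qquad I(y)\asymp|\zeta(y)|^2\asymp|y-y_0|^2. \tag{7}$$

For a facet $F$ of $C$, let $y_F$ minimize $I$ on $\{\nu_F\cdot y\le0\}$, with value $I_F$. The optimality conditions give $\zeta(y_F)=-t_F\nu_F$ with $t_F\ge0$, and
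$$I_F=-\Lambda(-t_F\nu_F)\le J_F(x).$$
If $I_F\le J_0+2$, then (7) and complementarity give $\nu_F\cdot\nabla\Lambda(-t_F\nu_F)=0$, so that $I_F=J_F(x)$.

It follows that $\min_FI_F=J$. Thus $I\ge J$ outside the interior of $C$. By convexity, $I(y^*)=J$ at some boundary point $y^*$ of $C$.

**Lemma A.2** For $|\zeta|\le K$ and $|a|\le2$, put $\alpha(s):=\beta\,a\cdot s+N\,\mathbb E_\zeta[a\cdot\Omega e]$. Then
$$g_a(s)=\sigma^{-m}e^{N\Lambda(\zeta)-\zeta\cdot s/r}\,P(s), \tag{8}$$
where, for each fixed multi-index $\gamma$ and all large $N$,
$$|\partial^\gamma P(s)|\lesssim(\alpha(s)^2+N)\,N^{-|\gamma|/2}\,r^{-(|\gamma|-2)^+}. \tag{9}$$
If $|a|=1$ and $s=Nr\nabla\Lambda(\zeta)$, then $P(s)\gtrsim\alpha(s)^2+N$.

PROOF. Tilt all $N$ summands, and put $Z:=(\Omega_N-N\mathbb E_\zeta\Omega)/\sqrt N$. Define $p_j$ by
$$p_j(z)\,dz=\mathbb E_\zeta[(a\cdot Ze)^j;Zu\in dz],\qquad j=0,1,2.$$
Since $a\cdot Y=\alpha(S)+\sqrt N\,a\cdot Ze$, equation (8) holds with
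$$P(s)=\alpha(s)^2p_0(z)+2\alpha(s)\sqrt N\,p_1(z)+Np_2(z),\qquad z=\frac{s-Nr\nabla\Lambda(\zeta)}{\sigma}.$$

The tilted characteristic function of $\Omega u$ has modulus at most $(1+c|k|^2)^{-1/2}$, with a uniform $c>0$. This follows from the covariance bound near zero, from (2) near infinity, and from compactness in between. Expanding $(a\cdot Ze)^j$ into its centered summands now bounds the Fourier transform of $p_j$ by a constant times
$$(1+|k|)^2(1+c|k|^2/N)^{-(N-2)/2}.$$
So the derivatives of $p_j$ of any fixed order are uniformly bounded for large $N$. Since $\alpha$ is affine with $|\nabla\alpha|\le2$, Leibniz's rule gives (9).

For the last claim, take any sequence of parameters $(\zeta,u,e,a)$ with $N\to\infty$, and pass to a convergent subsequence. The fourth moments are uniformly bounded. So the central limit theorem and dominated convergence show that $p_j(0)$ tends to its value for a centered normal $Z$.

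The limiting vector $(Zu,a\cdot Ze)$ is nondegenerate, because $e\perp u$ and $\Omega$ has a density. Hence $p_0(0)$ and $p_2(0)$ have positive limits, while $p_1(0)\to0$. The claim follows. □

For each $s$, use the tilt $\zeta=\zeta(s/Nr)$, and denote the corresponding value of $\alpha(s)$ by $\alpha_a(s)$. It is linear in $a$. Put
$$\omega(s):=\sigma^{-m}e^{-NI(s/Nr)},\qquad\eta(s):=|\zeta|/r+N^{-1/2}.$$
For $y$ in any fixed bounded set, Lemma A.2 and Leibniz's rule give
$$|\partial^\gamma g_a(s+y)|\lesssim(\alpha_a(s)^2+N)\,\omega(s)\,\min\{\eta(s)^{|\gamma|},\,r^{2-|\gamma|}\}. \tag{10}$$
By (7), for $|a|=1$ and $I(s/Nr)\le J_0+2$ we also have
$$g_a(s)\gtrsim(\alpha_a(s)^2+N)\,\omega(s). \tag{11}$$
Mixed entries $a^\top\Phi a'$ are bounded by polarization. Note that $\alpha_a^2+N\lesssim|s|^2+N^2$ everywhere, and that $\alpha_a^2+N\lesssim N^2$ where $a\cdot s=0$.

Finally, $e^{-NI}\le e^{-(N-1)b}e^{-I}$ where $I\ge b$. Hence, for $b\le J_0+2$, for $G$ a cone or $\mathbb R^m$, and for fixed $j$,
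$$\int_{\{I(s/Nr)\ge b\}}\Big(1+\frac{|s|}{Nr}\Big)^j\omega\,d\delta_G\lesssim N^m\,r^{\dim G-m}\,e^{-Nb}. \tag{12}$$

### A.3 Proof of Theorem 3.1(a)

Write $\psi=\psi_C$, $V=V_C$ and $V_F=V_{C,F}$, and put
$$M:=N^{1-m/2}\,r^{-1}e^{-NJ}.$$
Since $H$ vanishes on affine functions, $H(v)=H(\psi)+H(V)$. We show that $H(\psi)=o(M)$ and $H(V)\gtrsim M$.

**The periodic part.** We have
$$H(\psi)=-\sum_{k\in\Gamma_C}c_k\,\mathbb E[(k\cdot Y)^2e^{ik\cdot S}].$$
Expanding the square bounds each expectation by a constant times $N^2r^2|k|^2|\chi(k,x)|^{N-2}$. Apply (5) to $m+3$ of the factors $\chi$, and bound the others by $e^{-R(x)}$. This gives
$$|H(\psi)|\lesssim N^2r^{-1}e^{-(N-m-5)R(x)},$$
which is $o(M)$ by Lemma 2.4.

For the wall part we distinguish two cases.

**Case 1: $J\le r^2N^{-1/2}$.**

Write $g_F$ and $\alpha_F$ for $g_a$ and $\alpha_a$ with $a=\nu_F$. We have $H(V)=H(\hat v)+H(\varphi-\psi)$, and by (3),
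$$H(\hat v)=\sum_F\kappa_F\int g_F\,d\delta_F\gtrsim M. \tag{13}$$
To see the inequality, take a wall $F$ containing $y^*$. Its points within distance $r$ of $Nry^*$ have $\delta_F$-measure $\gtrsim r^{m-1}$. At these points $NI(s/Nr)\le NJ+K$, so (11) gives $g_F\gtrsim N\sigma^{-m}e^{-NJ}$.

*Integrals over cones.* For a cone $G$ contained in a wall $F$, and for $j\le2$, define
$$A_j(G,F):=\int(\alpha_F^2+N)\,\omega\,\eta^j\,d\delta_G.$$
Where $I(s/Nr)\le J+N^{-1/2}$, we have $\eta\lesssim N^{-1/4}$ by (7) and the case assumption. The rest of the integral is $o(M)$ by (12), since $\nu_F\cdot s=0$ on $G$. So (11) gives
$$A_j(G,F)\lesssim N^{-j/4}\int g_F\,d\delta_G+o(M). \tag{14}$$

Suppose that $G$ is a facet of a cone $G'\subset F$. Integrate $\nabla g_F$ along the rays $s+tw_{G'}$, $s\in G$. With (10) and (14), this yields
$$\int g_F\,d\delta_G\lesssim\int|\nabla g_F|\,d\delta_{G'}\lesssim N^{-1/4}\int g_F\,d\delta_{G'}+o(M).$$
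Iterating along a chain of faces from $G$ to $F$, and using (13) and (14), we obtain
$$A_j(G,F)=o\big(H(\hat v)\big)\qquad\text{if }j\ge1\text{ or }G\ne F. \tag{15}$$

*Expansion of the gap.* Let $p=12m+8$. The function $B*\psi$ is constant, because the generators in $C$ are periods of $\psi$ and span $\mathbb R^m$. Hence, up to a constant,
$$\varphi-\psi=\sum_{j<p}(\delta-B)^{*j}*B*\varphi\;+\;(\delta-B)^{*p}*(\varphi-\psi).$$
By Lemma A.1 and (10), the value of $H$ on the first sum is bounded by a constant times a finite sum of terms $A_{|\gamma|}(G,F)$. All of these are covered by (15).

In the last term, move the convolution onto $\Phi$. It then acts as an average of $p$-fold differences with bounded steps, so it is controlled by the derivatives of $\Phi$ of order $p+2$. The bounded function $\varphi-\psi$ vanishes on a fixed translate of $C$. Also,
$$\min\{\eta^{p+2},r^{-p}\}\le\eta^{(p+2)/2}r^{-3}.$$
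By (10) and (12), the contribution of this term is at most a constant times
$$r^{-3}\int_{\mathbb R^m\setminus C}(|s|^2+N^2)\,\omega\,\eta^{(p+2)/2}\,ds\lesssim N^{m+2}r^{-1}e^{-NJ}\big(N^{-(p+2)/8}+e^{-\sqrt N}\big).$$
This is $o(M)$. Therefore $H(V)=(1+o(1))H(\hat v)\gtrsim M$.

**Case 2: $J>r^2N^{-1/2}$.**

Now $r\lesssim N^{1/4}$ and $NJ>\sqrt N$. Thus, for fixed $\varepsilon>0$, any quantity of size $N^{O(1)}e^{-(1+\varepsilon)NJ}$ is $o(M)$. From here on $F$ runs over the facets of $C$.

*Separation of the facets.* We claim that, for a small constant $\varepsilon>0$ and all large $N$,
$$V=\sum_FV_F\quad\text{on}\quad\mathcal S:=\{s:I(s/Nr)\le(1+\varepsilon)J\}. \tag{16}$$
We take $\varepsilon<1/2$ with $\varepsilon J_0\le1$. The implied constants in the proof of (16) do not depend on $\varepsilon$.

Let $s\in\mathcal S$, $y=s/Nr$, and $y'=y_0+(1-2\varepsilon)(y-y_0)$. By convexity, $I(y')\le(1-\varepsilon)J$, so $y'\in C$. By (7), $|y-y'|\lesssim\varepsilon\sqrt J$.

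The normals of two distinct facets are not parallel. So there is a unit vector $z\perp\nabla I(y')$ such that $-\nu\cdot z\gtrsim1$ for one of these two normals $\nu$. Since $\nabla I$ is Lipschitz, $I(y'+tz)<J$ for some $t\asymp\sqrt{\varepsilon J}$. Then $y'+tz\in C$, which gives $\nu\cdot y'\gtrsim\sqrt{\varepsilon J}$.

Put $\rho:=Nr\sqrt{\varepsilon J}$, which tends to infinity. For small $\varepsilon$ we have shown that $\nu_F\cdot s\gtrsim\rho$ for all facets but at most one, and that $\nu_F\cdot s\ge-O(\sqrt\varepsilon\,\rho)$ for every facet.

If $\nu_F\cdot s>D$ for all $F$, both sides of (16) vanish. Otherwise exactly one $F$ has $\nu_F\cdot s\le D$. In that case $\operatorname{dist}(s,F)\lesssim\sqrt\varepsilon\,\rho+D$, whereas $s$ is at distance $\gtrsim\rho$ from every proper face of $F$. By (4), $s\in U_F(D)$ for small $\varepsilon$ and large $N$. Lemma 2.3 now gives (16).

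By (10), (12) and (16),
$$H(V)=\sum_FH(V_F)+o(M).$$
If $I_F>(1+\varepsilon)J$, then $I(s/Nr)\ge(1+\varepsilon)J-KD/N$ on the support of $V_F$, so $H(V_F)=o(M)$.

Consider any remaining facet, and put $\nu=\nu_F$ and $\tau=t_F/r$. By (7) and the case assumption,
$$N^{-1/4}\lesssim\tau\le K.$$

*Averaging along the facet.* By periodicity, $B_F*V_F(s)=\bar V(\nu\cdot s)$ for some function $\bar V$ on $\mathbb R$. By Lemma 2.3, $\bar V$ is nonnegative, it vanishes for $z>D$, and $\bar V(z)-\kappa_Fz^-$ is bounded. Moreover, for every $p\ge1$,
$$V_F-B_F*V_F=(\delta-B_F)^{*p}*V_F.$$

Move this convolution onto $\Phi$, and use (8) with the fixed tilt $-t_F\nu$. The exponential factor is $e^{-NI_F+\tau\nu\cdot s}$. It is constant along $F$, and it is $O(e^{-NJ})$ on the support of $V_F$. So, by (9), the $p$ differences gain a factor $N^{-p/2}$.

Since $|s|\lesssim Nr$ on $\mathcal S$, the integral over $\mathcal S$ is at most $N^{O(1)-p/2}e^{-NJ}$ up to a constant, where the exponent $O(1)$ does not depend on $p$. The integral outside $\mathcal S$ is $o(M)$ by (10) and (12). A large fixed $p$ therefore gives
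$$H(V_F)=H(B_F*V_F)+o(M).$$

*The one-dimensional term.* We have
$$H(B_F*V_F)=\int\bar V(z)\,g''(z)\,dz,\qquad g(z)\,dz=\mathbb E[(\nu\cdot Y)^2;\nu\cdot S\in dz].$$
Lemma A.2 applies to the one-row matrix $\nu^\top\Omega$, which has a density and inherits (2). Under the tilt $-t_F$, the mean of $\nu\cdot\Omega u$ is zero. Hence
$$g(z)=\sigma^{-1}e^{-NI_F+\tau z}P(z),\qquad P(0)\gtrsim N,$$
and
$$|P^{(j)}(z)|\lesssim P(0)\,N^{-j/2}(1+z^2/N),\qquad j\le2.$$
Since $N^{-1/2}\lesssim\tau N^{-1/4}$, it follows that
$$g''(z)=\sigma^{-1}e^{-NI_F}P(0)\,\tau^2e^{\tau z}\Big(1+O\big(N^{-1/4}(1+\tau|z|)^3\big)\Big).$$

Uniformly for $0<\tau\le K$, we have
$$\tau^2\int\bar V(z)(1+\tau|z|)^3e^{\tau z}\,dz\lesssim1.$$
On the other hand, $\bar V\ge0$ everywhere, and $\bar V(z)\ge\kappa_F|z|/2$ for $z\le-z_0$, where $z_0$ is a constant. Thus
$$\tau^2\int\bar V(z)\,e^{\tau z}\,dz\ge\tfrac12\kappa_Fe^{-Kz_0}.$$
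We conclude that, for large $N$,
$$H(B_F*V_F)\gtrsim N\sigma^{-1}e^{-NI_F}>0.$$
At least one facet has $I_F=J$, and for that facet $N\sigma^{-1}e^{-NI_F}\ge M$. Hence $H(V)\gtrsim M$ in this case too.

In both cases $H(v)>0$ for all $N$ beyond a bound that does not depend on $x\in X$ or on $d$. □
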